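# Worst-Case Hamiltonian Certification and Grothendieck's Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tolerant Hamiltonian certification in the operator norm. Given access to $e^{-iHt}$ for an unknown $n$-qubit Hamiltonian with arbitrary one- and two-body terms, the task is to decide whether $\|H-H_0\|\le\varepsilon$ or $\|H-H_0\|\ge R\varepsilon$. We show that the exponent of $n$ in the optimal evolution time depends on the constant $R$.

For $R\ge12$, evolution time $\widetilde\Theta(n/\varepsilon)$ is necessary and sufficient. The protocol runs in polynomial time and needs neither ancillas nor time reversal. For every constant $R$ sufficiently close to $1$, the optimal time is $\widetilde\Theta(n^2/\varepsilon)$, which is the cost of learning $H$.

For Ising errors across a bipartition, we locate the end of the near-linear regime between $1.676$ and Grothendieck's constant $K_G<1.783$. Time $\widetilde O(n/\varepsilon)$ suffices above $K_G$, and $\Omega(n^{3/2}/\varepsilon)$ is necessary below $1.676$. If the error matrix is positive semidefinite, the threshold is exactly $\pi/2$. The lower bounds are unconditional and allow controlled and inverse evolution.

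## 1 Introduction

A quantum simulator should reproduce the dynamics of a target Hamiltonian $H_0$ on whatever state its user supplies. The operator norm gives this guarantee, because $\|e^{-iHt}-e^{-iH_0t}\|\le t\|H-H_0\|$. The normalized Frobenius norm gives it only for random states. For two-body interactions the two norms can differ by a factor of order $n$, for instance when weak crosstalk couples all pairs of qubits.

Gao, Ji, Wang, Yu and Zhao [GJW+25] formalized Hamiltonian certification and solved it optimally in the normalized Frobenius norm. For the operator norm they proved $\mathsf{coQMA}$-hardness, using three-body terms and an inverse-polynomial promise gap. That hardness is computational, and it says nothing about the time spent on the device. It also leaves open the case of constant-factor tolerance. We therefore ask:

*When is a worst-case certificate cheaper than learning the Hamiltonian?*

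We answer this for two-body Hamiltonians, with no assumption on geometry, degree or sparsity. This is the largest locality for which an efficient protocol can be expected. With three-body terms, approximating the norm within any constant is $\mathsf{NP}$-hard by Håstad's theorem on linear equations [Hås01].

### 1.1 Main results

**Problem 1** (Operator-norm certification with ratio $R$). Let $H$ (unknown) and $H_0$ (known) be traceless $2$-local Hamiltonians on $n$ qubits, with Pauli coefficients in $[-1,1]$. Let $0<\varepsilon\le1$, and let $R>1$ be a constant. Using the time evolution of $H$, distinguish the following cases with probability at least $2/3$:

- **Accept:** $\|H-H_0\|\le\varepsilon$;
- **Reject:** $\|H-H_0\|\ge R\varepsilon$.

Throughout, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(n/\varepsilon)$.

**Theorem 1.1** (Main; see Theorems 4.3, 4.4, 5.1 and 5.2). *There is an absolute constant $R_0>1$ such that the optimal total evolution time for Problem 1 is*
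$$\widetilde\Theta(n/\varepsilon)\quad\text{if }R\ge12,\qquad\qquad\widetilde\Theta(n^2/\varepsilon)\quad\text{if }1<R\le R_0.$$
*The first bound is attained by a polynomial-time, ancilla-free protocol with product inputs, single-qubit measurements and forward evolution of $H$.*

Learning $H$ to operator-norm error $c\varepsilon$, for a small constant $c$, solves Problem 1 with ratio $R_0$. Learning thus requires time $\Omega(n^2/\varepsilon)$. Certification is quadratically cheaper in $n$ at one constant tolerance, and loses this whole advantage at another.

#### 1.1.1 Locating the transition

We say that the error is *bipartite Ising* if $H-H_0=\sum_{i,j}J_{ij}Z_iZ'_j$, where the $Z_i$ and the $Z'_j$ act on disjoint sets of qubits.

**Theorem 1.2** (See Theorems 4.3 and 5.3). *For bipartite Ising errors, Problem 1 can be solved in evolution time $\widetilde O(n/\varepsilon)$ if $R>K_G$, and requires $\Omega(n^{3/2}/\varepsilon)$ if $R\le1.676$. If $J$ is also promised to be positive semidefinite, the same two bounds hold for $R>\pi/2$ and $R<\pi/2$, respectively.*

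These constants are familiar as barriers to efficient computation. Here they constrain an experimenter whose computation is unlimited.

| Reference | Ratio $R$ | Evolution time |
|---|---|---|
| Frobenius certification [GJW+25, BCE+26] | $\Theta(n)$ | $O(n/(R\varepsilon))$ |
| Learning [MFPT24, ST26] | any constant | $\widetilde O(n^3/\varepsilon)$ |
| Theorem 1.1 | $R\ge12$ | $\widetilde\Theta(n/\varepsilon)$ |
| Theorem 1.2 | $R\le1.676$ | $\Omega(n^{3/2}/\varepsilon)$ |
| Theorem 1.1 | $R\le R_0$ | $\widetilde\Theta(n^2/\varepsilon)$ |

*Table 1: Bounds for Problem 1. The first two rows convert $\ell_2$ guarantees on Pauli coefficients into the operator norm.*

### 1.2 Technical overview

**Matrix–vector products from Ramsey experiments.** Let $A$ be the matrix of two-body coefficients of $H-H_0$. Polarizing some qubits according to a vector $x$ exposes the others to the local fields $Ax$, which can be measured in parallel. The probe qubits also interact with each other, so their errors are correlated. We add a constant amount of dephasing, which turns their state into an explicit mixture of product states. This representation shows that the whole error vector is subgaussian.

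**A power method for bounded queries.** Grothendieck's inequality reduces certification to an eigenvalue problem for diagonal rescalings of $A$. The usual power method cannot be run, because a qubit has bounded polarization and the iterates may develop large entries. We clip those entries. Either clipping barely changes the outcome, or deleting the clipped coordinates noticeably lowers a spectral potential. Polylogarithmically many products then suffice.

**Hiding a direction.** For the quadratic lower bound, we take a Gaussian matrix and modulate the distribution of its rows periodically along a secret direction. In the Fourier domain, an evolution of length $o(n^2)$ reaches only matrices of approximately low rank. On those that miss the secret direction, the likelihood ratio acts almost like its low-degree part, which cannot detect the modulation.

**Hiding a Boolean column.** For Theorem 1.2, we hide one nearly Boolean column among $\Theta(n)$ nearly Gaussian ones. The two entry distributions have identical characteristic functions near zero, so testing one column takes time $\Omega(n)$. An adversary argument adds a factor $\sqrt n$ for finding it.

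### 1.3 Related work

**Hamiltonian certification.** Following [GJW+25], Bluhm et al. [BCE+26] certified local Hamiltonians in Frobenius norm without time reversal. Restricted controls are treated in [FKM+26, ST26], and forward-only lower bounds appear in [ELZ26, KK26]. Allen et al. [ACC+26] settled non-tolerant certification of arbitrary Hamiltonians in Schatten $p$-norms with $p\ge2$. For the operator norm, their bounds are exponential in $n$.

**Grothendieck's inequality.** Alon and Naor [AN06] used this inequality to approximate the cut norm, and Tropp [Tro09] computed the associated factorization by first-order methods. Sketches of related norms are studied in [KMW18]. Comparing $2$-local Hamiltonians with product states goes back to Lieb [Lie73]; see also [BGKT19]. Our instances for Theorem 1.2 use the operators of Grothendieck [Gro53] and of Davie and Reeds [Dav84, Ree91]. The contrast between Boolean and Gaussian coordinates also underlies the computational hardness results of [KO09, RS09].

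**Other related works.** We use Hamiltonian reshaping [HTFS23] and robust phase estimation [KLY15]. Our product-state representation adapts the measurement-and-feedback model of an interaction from [KTM14].

Hidden non-Gaussian directions come from [DKS17, BRST21], and our second-moment calculation follows the low-degree method [KWB19]. Recording queries in the Fourier domain is due to Zhandry [Zha19]. Childs [Chi26] and Augustino et al. [ACF+26] use exact Fourier rank to prove real matrix–vector lower bounds. Continuous evolution reaches full rank immediately, so we need an approximate version. Our second lower bound combines the adversary method [HLŠ07] with a Fourier variant of moment-matching priors [LNS99].

### 1.4 Discussion

Like the ancilla-free protocol of [GJW+25], ours uses fast control and a trusted implementation of $e^{iH_0t}$. We have not optimized the logarithmic factors, which have large degree, or the constant $R_0$, which is very close to $1$. We leave three questions open.

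1. Is the threshold for bipartite Ising errors exactly $K_G$? What is it for general $2$-local errors?
2. For $R_0<R\le1.676$, our bounds place the exponent of $n$ between $3/2$ and $2$. Is it always $2$?
3. For locality three or more, does any constant tolerance give a polynomial saving over learning?

## 2 Preliminaries

### 2.1 Notations

We write $|v|$ for the Euclidean norm, $|v|_p$ for the $\ell_p$ norm, and $\|A\|$ for the operator norm. Let $\|A\|_{\infty\to1}=\max x^{T}Ay$, where $x,y$ range over sign vectors. The letters $c,C$ denote positive constants. In the upper bounds, $\ell=C\ln(n/\varepsilon)$, with $C$ sufficiently large in terms of $R$.

A random vector $\xi$ is *$s$-subgaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{s^2|v|^2/2}$ for all $v$. In that case $\langle v,\xi\rangle^2\le6\ell s^2|v|^2$, except with probability $2e^{-3\ell}$.

Let $N=3n$. Index the single-qubit Paulis $\sigma_\alpha$ by pairs $\alpha=(i,a)$ of a qubit and an axis. Write
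$$\Delta=H-H_0=\Delta_1+\Delta_2,\qquad\Delta_1=\sum_\alpha b_\alpha\sigma_\alpha,\qquad\Delta_2=\frac12\sum_{\alpha,\beta}A_{\alpha\beta}\sigma_\alpha\sigma_\beta.$$
Here $A$ is real and symmetric, and $A_{\alpha\beta}=0$ when $\alpha,\beta$ belong to the same qubit.

### 2.2 Models of quantum experiments

A *basic protocol* uses no ancillas. It prepares product states, interleaves forward evolution of $H$ with single-qubit gates and $e^{iH_0t}$, and measures single qubits. It uses $\operatorname{poly}(n/\varepsilon)$ such operations.

Our lower bounds apply to *general protocols*. These alternate arbitrary $H$-independent unitaries on a finite-dimensional space with queries $\exp(-it_j\,\mathsf c\otimes H)$, and end with a projective measurement. The control $\mathsf c$ has eigenvalues $0,\pm1$, and the total evolution time is $\sum_j|t_j|$. Adaptive experiments take this form, up to arbitrarily small error, after deferring measurements and dividing time into short steps.

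### 2.3 Grothendieck's inequality

A *majorant* of $A$ is a diagonal matrix $D$ with $-D\preceq A\preceq D$. Let $\mu(A)$ be the least trace of a majorant. The following is the factorization form of Grothendieck's inequality.

**Fact 2.1** ([Gro53, Kri79]; see [Pis12]). *For real symmetric $A$, we have $\mu(A)\le K_G\|A\|_{\infty\to1}$, where $K_G<1.783$. If $A\succeq0$, then $K_G$ can be replaced by $\pi/2$.*

**Lemma 2.2.** *We have $\|\Delta_2\|\le\mu(A)/2$, $\|\Delta_1\|\le\|\Delta\|$, and $\mu(A)\le21.4\|\Delta\|$. For bipartite Ising errors, $\mu(A)\le2K_G\|\Delta\|$. If also $J\succeq0$, then $\mu(A)\le\pi\|\Delta\|$.*

*Proof.* If $Q\succeq0$, then $\sum Q_{\alpha\beta}\sigma_\alpha\sigma_\beta\succeq0$. Taking $Q=D\pm A$ proves the first claim.

The product states with Bloch vectors $\pm r\in\mathbb R^N$ have energies $\pm b^Tr+r^TAr/2$. Hence both $|b^Tr|$ and $|r^TAr|/2$ are at most $\|\Delta\|$. The first bound gives $\|\Delta_1\|\le\|\Delta\|$. Taking $r=x/\sqrt3$ in the second gives $|x^TAx|\le6\|\Delta\|$ on $[-1,1]^N$. Polarization yields $\|A\|_{\infty\to1}\le12\|\Delta\|$, and Fact 2.1 applies.

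In the bipartite case, $\|A\|_{\infty\to1}=2\|J\|_{\infty\to1}=2\|\Delta\|$. If $J\succeq0$ and $D$ is a majorant of $J$, then $D\oplus D$, padded with zeros, is a majorant of $A$. ∎

### 2.4 Random matrices

**Fact 2.3.** *Let $G$ be an $n\times d$ matrix with i.i.d. entries.*

1. *For standard Gaussian entries, $\Pr(\|G\|>\sqrt n+\sqrt d+t)\le e^{-t^2/2}$.*
2. *For standard Gaussian entries, $d=\Theta(n)$ and a fixed $1$-Lipschitz $f$, with probability $1-o(1)$ every unit vector $\theta$ satisfies*
$$\Big|\frac1n\sum_if((G\theta)_i)-\mathbb E_{s\sim\mathcal N(0,1)}f(s)\Big|\le5\sqrt{d/n}.$$
3. *For a fixed centered law with variance $v$ and all moments finite, and $d\le n$, we have $\mathbb E\|G\|^2\le(Cv+o(1))n$ with $C$ absolute.*

The first item is standard. The second follows from symmetrization, contraction and Gaussian concentration [BLM13]. The third follows from Seginer's comparison of $\|G\|$ with the largest row and column norms [Seg00].

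## 3 Matrix–vector products from Hamiltonian evolution

All quantum operations in our algorithms occur inside the following procedure.

**Proposition 3.1.** *Suppose we know a majorant $D$ of $A$ with diagonal entries in $[e^{-\ell},e^\ell]$. Let $x\in[-1,1]^N$ and $1/\min_\alpha D_\alpha\le\tau\le e^\ell$. There is a basic protocol with evolution time $O(\ell^7\tau)$ whose output is within total variation distance $e^{-\ell}$ of*
$$Ax+\tau^{-1/2}D^{1/2}\xi$$
*for some $1$-subgaussian vector $\xi$. The same holds with $b$ in place of $Ax$.*

An entrywise error bound would not be enough. A random vector has overlap about $N^{-1/2}$ with the eigenvector we seek, and small systematic errors could erase that overlap. The proof is in Appendix A.

## 4 Certification in the operator norm

The proofs for this section are in Appendix B.

### 4.1 The clipped power method

For $F\subseteq[N]$, let $B_F$ be the principal submatrix of $B$ on $F$.

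**Lemma 4.1.** *For $0<\delta<1/2$ there is $L=(\ell/\delta)^{O(1)}$ with the following property. Let $B$ be symmetric with $\|B\|\le1$, let $0<\theta\le1$, and let $\pi$ be a probability vector with $\pi_i\ge\delta/N$. Suppose an oracle accepts vectors in the box*
$$\mathcal B=\{v:|v_i|\le L\sqrt{N\pi_i}\text{ for all }i\}$$
*and returns $Bv+\xi$, where $\xi$ is $1$-subgaussian conditionally on the past. Then an efficient algorithm with $(\ell/\delta)^{O(1)}$ calls returns, except with probability $(\ell/\delta)^{O(1)}e^{-\ell}$, one of the following:*

- *(a) a unit vector $v$ with $v_i^2\le L^2\pi_i$ for all $i$ and $|v^TBv|\ge\theta-\delta$;*
- *(b) a set $F$ with $\pi(F)\ge1-\delta$ and $\|B_F\|\le\theta$.*

Set $p=\lceil C\ell/\delta^2\rceil$, $L=p^{21}$ and $a=1+p^{-2}$. Let $\operatorname{clip}$ be the coordinatewise projection onto $\mathcal B$.

> **Algorithm 1: Clipped power method.** Set $F=[N]$ and perform $p^{23}$ rounds. In each round, do the following for every $\lambda\in p^{-2}\mathbb Z\cap[-1,1]$, with $S=(B_F-\lambda I)/2$.
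>
> 1. Set $v_0=p^3g$, where $g\in\mathbb R^F$ is standard Gaussian.
> 2. Using the oracle, with noise vectors $\xi_k,\xi'_k$, iterate
> $$w_k=\operatorname{clip}(v_k),\qquad v_{k+1}=a\big(w_k-S\operatorname{clip}(Sw_k+\xi_k)-\xi'_k\big).$$
> 3. Stop when $|v_k|\ge p^5\sqrt N$ or $k=p^4$, and put $w=\operatorname{clip}(v_k)$.
> 4. If $|w|\ge p^4\sqrt N$, estimate $|w^TBw|/|w|^2$ with one call. If the estimate is at least $\theta-3\delta/4$, return $w/|w|$.
>
> At the end of a round, remove from $F$ every coordinate that was clipped. After the last round, return $F$.

### 4.2 Testing the semidefinite relaxation

We apply Lemma 4.1 to $B=D^{-1/2}AD^{-1/2}$ for a sequence of majorants $D$. A first stage repeatedly halves $\operatorname{Tr}D$. A second stage adjusts its entries by multiplicative weights [AHK12].

**Proposition 4.2.** *Fix $0<\gamma<1/10$, and let $\varepsilon\le u\le22\varepsilon$. There is a polynomial-time basic protocol with evolution time $\widetilde O(n/\varepsilon)$ for which the following hold with probability at least $0.99$.*

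- *If $\mu(A)\le u$, it accepts.*
- *If it accepts, then $\mu(A)\le(1+5\gamma)u$. It then also outputs a majorant $D_0$ with $u\le\operatorname{Tr}D_0\le\ell^{O(1)}u$ and diagonal entries at least $\operatorname{Tr}D_0/(4N)$.*

### 4.3 Certification protocols

**Theorem 4.3.** *A polynomial-time basic protocol solves Problem 1 in evolution time $\widetilde O(n/\varepsilon)$ when $R\ge12$. For bipartite Ising errors, $R>K_G$ suffices. If also $J\succeq0$, then $R>\pi/2$ suffices.*

**Theorem 4.4.** *For every constant $R>1$, a basic protocol with exponential classical processing solves Problem 1 in evolution time $\widetilde O(n^2/\varepsilon)$.*

## 5 Lower bounds

For convenience, the lower bounds use $2n$ qubits. We take $H_0=0$ and let $H$ be a multiple of
$$H_J=\sum_{i,j=1}^nJ_{ij}Z_iZ'_j,\qquad\|H_J\|=\|J\|_{\infty\to1}.$$
Thus all three theorems hold for bipartite Ising errors. They apply to general protocols and are proved in Appendix C.

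**Theorem 5.1.** *For every constant $R$, Problem 1 requires evolution time $\Omega(n/\varepsilon)$.*

**Theorem 5.2.** *There is an absolute constant $R_0>1$ such that Problem 1 requires evolution time $\Omega(n^2/\varepsilon)$ for $1<R\le R_0$.*

**Theorem 5.3.** *For $1<R\le1.676$, Problem 1 requires evolution time $\Omega(n^{3/2}/\varepsilon)$. For $1<R<\pi/2$, this holds even under the promise $J\succeq0$.*

## A Deferred proofs for matrix–vector products

*Proof of Proposition 3.1.*

**Splitting the product.** Label the qubits by distinct binary strings of length $\lceil\log_2n\rceil$. A *configuration* consists of a position in the label, a bit, two axes $a,a'$, and a power of two $\omega$.

Qubits whose labels agree before that position form a *group*. Qubit $i$ is a *probe* if it has the chosen bit at that position and $\omega/2<D_{(i,a)}\le\omega$. Qubits with the opposite bit are *sources*. For a probe $i$, put
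$$h_i=\sum_{j\text{ a source in the group of }i}A_{(i,a),(j,a')}\,x_{(j,a')}.$$
Two labels first differ at exactly one position. Hence $(Ax)_{(i,a)}$ is the sum of $h_i$ over the configurations in which $i$ is a probe with axis $a$. Only $O(\ell^2)$ configurations contain a probe, and $|h_i|\le2N$.

**Reshaping.** Fix a configuration. Draw a uniform sign for each group, and an independent sign of mean $x_{(j,a')}$ for each source $j$. Given these signs, conjugate the qubits by independent random Paulis with the following effects:

- axis $a$ of a probe is multiplied by its group sign;
- axis $a'$ of a source is multiplied by its group sign and its own sign;
- every other axis is multiplied by a sign of mean zero.

Averaging $\Delta$ over these conjugations leaves only two-body terms between designated axes within a group. Prepare the sources in their $+1$ eigenstates, and write $z_i=\sigma_{(i,a)}$ for the probes. Up to a scalar, the averaged Hamiltonian acts on the probes as
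$$h^Tz+\tfrac12z^TA'z.$$
Here $A'$ is a direct sum of principal submatrices of $A$ on probe indices, so $\|A'\|\le\omega$.

To evolve under this Hamiltonian for time $t$, apply $e^{iH_0t/q}e^{-iHt/q}$ a total of $q$ times, each with a fresh conjugation. By Taylor expansion, the diamond-norm error is $O(t^2(\|H\|+\|H_0\|)^2/q)$. Some $q=\operatorname{poly}(n/\varepsilon)$ makes it at most $e^{-C\ell}$, without changing the evolution time.

**One experiment.** Let $t\le1/(2\omega)$. Start the probes in the uniform superposition and evolve for time $t$. Then apply $e^{-i\eta_iz_i}$ to each probe $i$, with independent $\eta_i\sim\mathcal N(0,1/2)$. Writing $u=z-z'$, the density matrix has entries proportional to
$$\exp\Big(-it\,h^Tu-\tfrac{it}2u^TA'(z+z')-\tfrac14|u|^2\Big).\tag{1}$$
Measure each probe along an equatorial axis. At angle $\alpha$, the outcome of probe $i$ has mean
$$V_i(t)\cos(2th_i-\alpha),\qquad V_i(t)=e^{-1}\prod_k\cos(2tA'_{ik})\ge\frac1{2e}.\tag{2}$$
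The inequality holds because $\sum_k(2tA'_{ik})^2\le1$.

We now write (1) as a mixture of product states. Let $\varphi$ be the standard Gaussian density. Draw independent $r_i$ with density $\rho(r)=(\varphi(r-1)+\varphi(r+1))/2$, and a standard Gaussian vector $g$. Set
$$\vartheta=th+tA'r+\big(\tfrac14I-t^2A'^2\big)^{1/2}g.$$
Give probe $i$ the pure state with amplitudes $\sqrt{\varphi(r_i-z_i)/(2\rho(r_i))}\,e^{-iz_i\vartheta_i}$. We have
$$\sqrt{\varphi(r_i-z_i)\varphi(r_i-z_i')}=e^{-u_i^2/8}\,\varphi\big(r_i-\tfrac{z_i+z_i'}2\big).$$
Averaging over $r$ therefore gives the phase in (1) and the factor $e^{-|u|^2/8-t^2|A'u|^2/2}$. Averaging over $g$ gives $e^{-|u|^2/8+t^2|A'u|^2/2}$. So the mixture equals (1).

Conditionally on $(r,g)$, the outcomes are thus independent, with means
$$\operatorname{sech}(r_i)\cos(2\vartheta_i-\alpha).\tag{3}$$

**Unbiased phase estimation.** Choose an integer $0\le j_0=O(\ell)$ with $2^{j_0}\omega\ge2N$, and put $\phi_i=h_i/(2^{j_0}\omega)\in[-1,1]$. The times $t=2^{j-j_0}/(2\omega)$, for $0\le j\le j_0$, produce the phases $2^j\phi_i$.

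At each time, measure two quadratures $O(\ell)$ times. By (2), this determines every $2^j\phi_i$ modulo $2\pi$ within $\pi/6$, except with probability $e^{-C\ell}$. Successive refinement [KLY15] then determines $\phi_i$ within $2^{-j_0}$. This uses $O(\ell^2)$ nonadaptive experiments and evolution time $O(\ell/\omega)$.

To remove bias, give each probe a private uniform offset $o_i\in[0,2\pi)$ and a private uniform sign $s_i$. Adjust its measurement angles so that the procedure estimates $s_i(\phi_i+o_i)$, and undo this transformation afterwards. The transformed phase is uniform and independent of $s_i$. Hence the final error, taken modulo $2\pi$, is symmetric.

Let $\zeta_i$ be $2^{j_0}$ times this error if the result lies in $[-1,1]$, and zero otherwise. Then $\mathbb E\zeta=0$. Except with probability $e^{-C\ell}$, our estimate of $h$ equals $h+\omega\zeta$.

**Concentration.** Condition on the vectors $(r,g)$ of all the experiments. The $\zeta_i$ become independent, so $\zeta-\mathbb E[\zeta\mid r,g]$ is conditionally $1$-subgaussian.

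By (3), $\mathbb E[\zeta_i\mid r,g]$ is an $O(\ell)$-Lipschitz function of the $O(\ell^2)$ pairs $(r_i,\vartheta_i)$ belonging to probe $i$. Since $t\|A'\|\le1/2$, the map $(r,g)\mapsto(r,\vartheta)$ is $O(1)$-Lipschitz. Thus the vector $\mathbb E[\zeta\mid r,g]$ is an $O(\ell)$-Lipschitz function of $(r,g)$.

The Gaussian convolution of a compactly supported law on $\mathbb R$ satisfies a logarithmic Sobolev inequality [Zim13]. This applies to $\rho$. Tensorization and Herbst's argument [BLM13] show that $\mathbb E[\zeta\mid r,g]$, and hence $\zeta$, is $O(\ell)$-subgaussian.

Finally, average $\lceil C\ell^4\omega\tau\rceil$ independent repetitions of each configuration. After multiplication by $D^{-1/2}$, the error of one configuration has squared subgaussian parameter $O(1/(C\ell^2\tau))$. For large $C$, these parameters sum to at most $1/\tau$. Since $\omega\tau\ge1$, the total time is $O(\ell^7\tau)$. There are $e^{O(\ell)}$ experiments, so the failure probabilities and simulation errors can be made to sum to at most $e^{-\ell}$.

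To estimate $b$, use no sources and a single group whose sign is fixed to $+1$. The probes are all qubits with $\omega/2<D_{(i,a)}\le\omega$. Then $h_i=b_{(i,a)}$, and the rest is unchanged. ∎

## B Deferred proofs for operator-norm certification

### B.1 The clipped power method

*Proof of Lemma 4.1.* We assume that all subgaussian tail bounds used below hold. There are $Np^{O(1)}$ of them, and each fails with probability at most $2e^{-3\ell}$. In particular, every noise vector and every $g$ has norm at most $\sqrt{6\ell N}$.

**Validity of the output.** The estimate in Step 4 has error at most $\delta/4$, so any returned vector satisfies (a).

Every vector being clipped has norm at most $3p^5\sqrt N$. One clipping therefore affects coordinates of $\pi$-mass at most $9p^{10}/L^2$. There are at most $9p^{29}$ clippings, so the total deleted mass is at most $81p^{-3}\le\delta$.

It remains to show that $\|B_F\|\le\theta$ at the end, if no vector is returned.

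**The potential.** Let $\Xi(F)=\operatorname{Tr}e^{p|B_F|}$. For $F'\subseteq F$, apply Jensen's inequality for the convex function $e^{p|x|}$ to each eigenvector of $B_{F'}$. This gives
$$\Xi(F')\le\Xi(F)-\sum_{i\in F\setminus F'}\big(e^{p|B_F|}\big)_{ii}.\tag{4}$$
For nonempty $F$, we have $1\le\Xi(F)\le e^{2p}$.

Consider a round with $\|B_F\|>\theta$. Assign each eigenvalue to its nearest grid point. Let $\lambda$ be the grid point whose eigenvalues contribute most to $\Xi(F)$. Let $m$ be their number and $\Pi$ their spectral projector. With $E=e^{p(|B_F|-|\lambda|I)}$, we obtain
$$\operatorname{Tr}E\le9p^2m,\qquad|\lambda|\ge\|B_F\|-\frac{\ln(9p^2N)}p\ge\theta-\frac\delta4.\tag{5}$$

Call the round *lucky* if the run for this $\lambda$ has $|\Pi g|^2\ge m/4$. This has conditional probability at least $1/2$. We will show that a lucky round either returns a vector or multiplies $\Xi$ by at most $1-p^{-21}$.

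This suffices. Such a decrease can occur at most $2p^{22}+1$ times. If all $p^{23}$ rounds had $\|B_F\|>\theta$, more rounds than that would be lucky, except with probability at most $e^{-\ell}$ by Azuma's inequality.

**The unclipped process.** Put $M=I-S^2$. Using the same noise vectors, set to zero after the run stops, define
$$y_0=v_0,\qquad y'_k=Sy_k+\xi_k,\qquad y_{k+1}=a(y_k-Sy'_k-\xi'_k).$$
Then
$$y_k=a^kM^kv_0-\sum_{j<k}a^{k-j}M^{k-1-j}(S\xi_j+\xi'_j).$$
For a fixed unit vector $e$ and $k\le p^4$, both $\langle e,y_k\rangle$ and $\langle e,y'_k\rangle$ are therefore subgaussian, with squared parameter at most
$$2p^6\max_{j\le k}\langle e,a^{2j}M^{2j}e\rangle.$$

If $j<p^2$, then $a^{2j}M^{2j}\preceq8I$. If $j\ge p^2$, then $M^{2j}\preceq2E$, since every eigenvalue $\beta$ of $B_F$ satisfies
$$e^{-j(\beta-\lambda)^2/2}\le e^{1/2-p|\beta-\lambda|}\le2e^{p(|\beta|-|\lambda|)}.$$
The tail bounds thus give
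$$y_{k,i}^2,\ (y'_{k,i})^2\le p^7(1+a^{2k}E_{ii}).\tag{6}$$

Let $\Pi'$ project onto the eigenvalues with $|\beta-\lambda|\ge2/p$. On its range $aM\preceq I$, so
$$|\Pi'y_k|^2\le p^7N.\tag{7}$$

On the range of $\Pi$, we have $M^k\succeq\frac34I$. The noise contributes at most $a^kp^2\sqrt{18\ell}\le a^kp^3/8$ along each eigenvector. Hence, in a lucky round,
$$|y_k|\ge a^k\sqrt m\,(3p^3/8-p^3/8)\ge a^k\sqrt m.\tag{8}$$

**The effect of clipping.** Let $\mathcal C$ be the set of coordinates clipped in this run, and put $E(\mathcal C)=\sum_{i\in\mathcal C}E_{ii}$. If $E(\mathcal C)\ge p^{-21}\operatorname{Tr}E$, then (4) gives the required decrease. Assume otherwise.

Let $\operatorname{cl}$ clip only the coordinates in $\mathcal C$. It agrees with $\operatorname{clip}$ along the actual run. If a coordinate of $y_k$ or $y_k'$ lies outside the box, its square exceeds $L^2\delta\ge2p^7$. Then (6) forces $a^{2k}E_{ii}\ge1$. Consequently
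$$|\operatorname{cl}(y_k)-y_k|,\ |\operatorname{cl}(y'_k)-y'_k|\le\rho_k:=a^k\sqrt{2p^7E(\mathcal C)}.$$

The map $w\mapsto w-S\operatorname{cl}(Sw+\xi_k)$ is $1$-Lipschitz. Indeed, it multiplies any difference by $I-SQS$, for some diagonal $0\preceq Q\preceq I$. The map $\operatorname{cl}$ is also $1$-Lipschitz. Therefore
$$|v_{k+1}-y_{k+1}|\le a\big(|v_k-y_k|+2\rho_k\big).$$
Induction, (5) and (8) now give
$$|v_k-y_k|,\ |\operatorname{cl}(v_k)-y_k|\le(2k+1)\rho_k\le13p^{-2}|y_k|.$$

Since $a^{p^4}>2p^5\sqrt N$, the run stops with $|v_k|\ge p^5\sqrt N$. By (7), its final vector $w$ is within relative distance $O(1/p)$ of the range of $I-\Pi'$. Its Rayleigh quotient is thus $\lambda\pm O(1/p)$. By (5), this has absolute value at least $\theta-\delta/2$, so Step 4 returns a vector. ∎

### B.2 Testing the semidefinite relaxation

*Proof of Proposition 4.2.* For a positive majorant $D$, put
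$$B=D^{-1/2}AD^{-1/2},\qquad\pi_i=D_i/\operatorname{Tr}D,\qquad\tau=L^2N/\operatorname{Tr}D.$$
If $v\in\mathcal B$, then $x=\tau^{-1/2}D^{-1/2}v$ lies in $[-1,1]^N$. Apply Proposition 3.1 to $x$ and multiply the result by $\tau^{1/2}D^{-1/2}$. This implements the oracle of Lemma 4.1.

The condition $\pi_i\ge\delta/N$ gives $\tau\ge1/\min_iD_i$. Below, we always have $\operatorname{Tr}D\ge\varepsilon$ and $\delta\ge\ell^{-O(1)}$, so each call takes time $\widetilde O(n/\varepsilon)$. The other range conditions hold by the choice of $\ell$.

In outcome (b), split any vector as $v=v_F+v_{F^c}$. Since $\|B\|\le1$, for every $s>0$ we have
$$|v^TBv|\le(\theta+s)|v_F|^2+(1+1/s)|v_{F^c}|^2.\tag{9}$$
Multiplying $D$ by $\theta+s$ on $F$ and by $1+1/s$ elsewhere therefore gives another majorant.

**First stage.** Use $\theta=1/8$ and $\delta=1/100$, and let $L_1$ be the corresponding value of $L$. Start from the majorant $D=(2N+20L_1^2u)I$. While $\operatorname{Tr}D>20L_1^2u$, apply Lemma 4.1.

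In outcome (a), the vector $x=D^{-1/2}v$ satisfies $|x|_\infty^2\le L_1^2/\operatorname{Tr}D$ and $|x^TAx|\ge1/10$. Thus $\mu(A)\ge\operatorname{Tr}D/(10L_1^2)>u$, and we reject.

In outcome (b), equation (9) with $s=1/8$ gives a majorant of trace at most $0.34\operatorname{Tr}D$. Add a multiple of $I$ to raise its trace to $\frac12\operatorname{Tr}D$, and continue with this majorant. Each diagonal entry is at least $1/(4N)$ times the new trace.

Unless we reject, $O(\ell)$ iterations produce the required $D_0$.

**Second stage.** Maintain a probability vector $q$, initially uniform. Set
$$D=D_0+\gamma^{-1}(\operatorname{Tr}D_0)\operatorname{diag}(q),\qquad\theta=\frac{(1+4\gamma)u}{\operatorname{Tr}D},\qquad\delta=\Big(\frac{\gamma u}{3\operatorname{Tr}D}\Big)^2.$$
The trace does not depend on $q$. Also $\pi_i\ge q_i/(1+\gamma)$ and $\pi_i\ge\gamma/(8N)\ge\delta/N$. Apply Lemma 4.1.

In outcome (b), accept. Equation (9) with $s=\sqrt\delta$ shows that
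$$\mu(A)\le(\theta+3\sqrt\delta)\operatorname{Tr}D=(1+5\gamma)u.$$

In outcome (a), put $x=\sqrt{\operatorname{Tr}D}\,D^{-1/2}v$. Then
$$x_i^2\le L^2,\qquad\sum_iq_ix_i^2\le1+\gamma,\qquad|x^TAx|\ge(1+3\gamma)u.$$
Multiply each $q_i$ by $e^{\eta x_i^2}$, where $\eta=\gamma/L^4$. Normalize and repeat. Reject once the number of updates exceeds $L^4\gamma^{-2}\ln N$.

Suppose $\mu(A)\le u$. Then $u\operatorname{diag}(q^*)$ is a majorant for some probability vector $q^*$, and every update has $\sum_iq_i^*x_i^2\ge1+3\gamma$. The logarithm of the normalizing factor is at most $\eta(1+\gamma)+\eta^2L^4=\eta(1+2\gamma)$. Each update therefore increases $\sum_iq_i^*\ln q_i$ by at least $\eta\gamma$. This quantity starts at $-\ln N$ and is never positive, so we do not reject.

Both stages make $\ell^{O(1)}$ calls. The total failure probability is $\ell^{O(1)}e^{-\ell}\le0.01$. ∎

### B.3 Certification protocols

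*Proof of Theorem 4.3.* Run Proposition 4.2 with $u=21.4\varepsilon$ and $\gamma=10^{-3}$, and reject if it rejects. Otherwise estimate $b$ by Proposition 3.1, using $D_0$ and
$$\tau=6\ell N\operatorname{Tr}D_0/(\gamma\varepsilon)^2=\widetilde O(n/\varepsilon).\tag{10}$$
With high probability, the $\ell_1$ error is at most $\sqrt{6\ell N\operatorname{Tr}D_0/\tau}=\gamma\varepsilon$. Since $\|\Delta_1\|=\sum_i(\sum_ab_{(i,a)}^2)^{1/2}$, we obtain this norm within $\gamma\varepsilon$. Accept if the estimate is at most $(1+\gamma)\varepsilon$.

By Lemma 2.2, we accept when $\|\Delta\|\le\varepsilon$. Conversely, acceptance implies
$$\|\Delta\|\le(1+2\gamma)\varepsilon+10.7(1+5\gamma)\varepsilon<12\varepsilon.$$

For bipartite Ising errors, $b=0$. Use Proposition 4.2 alone, with $u=2K_G\varepsilon$ or $u=\pi\varepsilon$, and choose $\gamma$ so that $(1+5\gamma)u/2<R\varepsilon$. ∎

*Proof of Theorem 4.4.* Run Proposition 4.2 with $u=21.4\varepsilon$, and reject if it rejects. Otherwise estimate $b$ as above, with a small constant $\gamma$ depending on $R$.

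Take $N$ columns of a Hadamard matrix of order $N'\in[N,2N]$. The rows $x^{(j)}$ of this matrix satisfy $\sum_jx^{(j)}x^{(j)T}=N'I$. Obtain estimates $y^{(j)}$ of $Ax^{(j)}$ with $\tau$ as in (10), and set
$$\widehat A=\frac1{N'}\sum_jy^{(j)}x^{(j)T}.$$
This takes time $\widetilde O(n^2/\varepsilon)$.

For fixed sign vectors $s,s'$, the variable $s^T(\widehat A-A)s'$ has squared subgaussian parameter at most $\operatorname{Tr}D_0/\tau$. A union bound over the $4^N$ pairs gives $\|\widehat A-A\|_{\infty\to1}\le\gamma\varepsilon$ with high probability.

Symmetrize $\widehat A$ and erase its single-qubit diagonal blocks. This at most doubles the error. By Fact 2.1 and Lemma 2.2, we now know $\Delta$ within $3\gamma\varepsilon$ in operator norm. If $6\gamma<R-1$, computing the norm of the estimate decides Problem 1. ∎

## C Deferred proofs of the lower bounds

### C.1 Every ratio

*Proof of Theorem 5.1.* We use the hybrid argument [FG98]. Compare $H=0$ with $H=R\varepsilon H_J$, where $J=ss'^T/n^2$ for uniform sign vectors $s,s'$. Then $\|H\|=R\varepsilon$, whereas $\mathbb EH^2=(R\varepsilon/n)^2I$.

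Let $\psi_j$ be the state before query $j$ when $H=0$. The expected distance between the two final states is at most
$$\sum_j|t_j|\,\mathbb E\|(\mathsf c\otimes H)\psi_j\|\le\frac{R\varepsilon}n\sum_j|t_j|.$$
Success requires this distance to be $\Omega(1)$. ∎

In the next two proofs, $J$ is a function of a random matrix $G$, with a *null* and a *planted* distribution. With probability $1-o(1)$, the norms $\|H_J\|$ in the two cases are separated by the required ratio, and all entries of $J$ are $o(1)$. Multiplying $H_J$ by a constant times $\varepsilon$ then gives instances of Problem 1. It therefore suffices to bound the time $T$ spent querying $H_J$.

We view the protocol's state as a vector-valued function of $G$, in the $L^2$ space of the distribution. If $\mathsf{Acc}$ is the accepting projector, the average acceptance probability is $\|\mathsf{Acc}\,\Psi\|^2$.

### C.2 Hiding a direction

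*Proof of Theorem 5.2.* Fix a large constant $w$ and let $n\to\infty$. Set
$$d=\lceil w^{-5}n\rceil,\qquad K=\lceil w^{-6}n\rceil,\qquad k=\lceil w^{-13/2}n\rceil.$$
The constants $c,C$ and those in $O(\cdot)$ do not depend on $w$. By increasing $w$, we can make each of $(k\ln w)/K$, $(K\ln w)/d$ and $ne^{-w^2/4}/k$ as small as we wish.

**The instances.** Let $m=\sqrt{2/\pi}$. By Fact 2.3, we can fix $Y\in\mathbb R^{n\times d}$ with $\|Y\|\le2\sqrt n$ and
$$|Y\theta|_1/n=m\pm O(w^{-5/2})\quad\text{for all unit }\theta.$$
Put $J=GY^T/n^2$. Under the null distribution, $G\in\mathbb R^{n\times d}$ is standard Gaussian. Fact 2.3 then gives $\|J\|_{\infty\to1}\le m^2+O(w^{-5/2})$ with probability $1-o(1)$.

Define
$$h(s)=\tfrac12\big(e^{-w^2/2}-\cos ws\big),\qquad L_\theta^t(G)=\prod_{i=1}^n\big(1+t\,h((G\theta)_i)\big).$$
The function $h$ has Gaussian mean zero, and $|h|\le1$. The planted distribution draws a uniform unit vector $\theta$, and then draws $G$ with density $L_\theta^1$ relative to the null.

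Integration by parts gives $\mathbb E_{\mathcal N(0,1)}|s|\cos ws=-mw^{-2}+O(w^{-4})$. So, with probability $1-o(1)$, a planted matrix has
$$|G\theta|_1/n\ge m\big(1+\tfrac12w^{-2}\big)-O(w^{-4}).$$
For $x=\operatorname{sign}(G\theta)$, we have $|G^Tx|\ge|G\theta|_1$. Hence
$$\|J\|_{\infty\to1}\ge|YG^Tx|_1/n^2\ge m^2\big(1+\tfrac12w^{-2}\big)-O(w^{-5/2}).$$
The two cases are separated by $R_0=1+w^{-2}/3$. We show that they cannot be distinguished when $T\le k\sqrt{dn}=\Theta(n^2)$.

**The Fourier representation.** Norms and inner products refer to the null distribution. Write $\|\Phi\|_\theta^2=\langle\Phi,L_\theta^1\Phi\rangle$ for the planted norm. The protocol preserves both norms, since it acts unitarily for each $G$.

Multiply states by the square root of the Gaussian density and take the Fourier transform in $G$. Call the dual variable $P\in\mathbb R^{n\times d}$. From now on, supports refer to $P$. The initial state is a fixed vector times a positive Gaussian function, whose square is the law of a matrix with i.i.d. $\mathcal N(0,1/4)$ entries.

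On a basis state $(x,y)$, the Hamiltonian equals $x^TGu/n$, where $u=Y^Ty/n$ satisfies $|u|\le1$. A query of duration $t$ translates $P$ by $0$ or $\pm t\,xu^T/n$. Thus any part of the protocol lasting time $t$ moves supports by matrices of nuclear norm at most $t/\sqrt n$.

The likelihood ratio is also a sum of translations:
$$L_\theta^t=\sum_{z\in\{0,\pm1\}^n}c_z(t)\,e^{iwz^TG\theta},\qquad c_z(t)=\big(1+\tfrac t2e^{-w^2/2}\big)^{n-|z|_1}\big(-\tfrac t4\big)^{|z|_1}.\tag{11}$$
The term indexed by $z$ translates $P$ by $wz\theta^T$.

Let $\|E\|_{(k)}$ be the largest operator norm of a submatrix consisting of $k$ rows of $E$. Let $\mathcal G_\theta^b$ be the closed set of matrices $E+M$ such that:

- $\|E\|_{(k)}\le b\sqrt d$;
- the rows of $M$ lie in a $k$-dimensional subspace $U$ with $|\operatorname{proj}_U\theta|\le1/2$.

**Claim.** *If $\Phi$ is supported on $\mathcal G^4_\theta$ and $t$ is complex with $|t|\le4$, then*
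$$|\langle\Phi,L_\theta^t\Phi\rangle|\le2^K\|\Phi\|^2.\tag{12}$$

To prove this, fix $P=E+M\in\mathcal G_\theta^4$. Suppose that $P+wz\theta^T=E'+M'$ also lies in $\mathcal G_\theta^4$, with subspace $U'$. There is $v\perp U'$ with $\langle v,\theta\rangle=1$ and $|v|\le2/\sqrt3$. Multiplying by $v$ gives
$$wz+Mv=(E'-E)v.$$
Any $k$ coordinates of the right side have norm at most $10\sqrt d$. Since $10\sqrt{d/k}<w/2$, fewer than $k$ coordinates have magnitude $w/2$ or more. Outside these coordinates, $z$ is obtained by rounding $-Mv/w$ to $\{0,\pm1\}$.

The vector $-Mv/w$ lies in the column space of $M$, which is fixed and has dimension at most $k$. Its rounding is determined by the signs of $2n$ affine functions on that space. These have at most $(Cn/k)^k$ sign patterns. Allowing for the exceptional coordinates, there are at most $e^{O(k\ln w)}$ possible $z$ for each $P$.

Now expand $\langle\Phi,L_\theta^t\Phi\rangle$ using (11), and bound each product $|\Phi(P)||\Phi(P')|$ by the mean of the two squares. As $|c_z(t)|\le\exp(2ne^{-w^2/2})$, the result is at most $e^{O(k\ln w)}\|\Phi\|^2\le2^K\|\Phi\|^2$. This proves the claim.

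**Truncating the initial state.** Divide the protocol into $O(n^2)$ segments $W_j$ of duration at most $1$. Let $\Psi_j$ be the state after $j$ segments. Let $\Psi_0'$ be the restriction of $\Psi_0$ to $\|P\|_{(k)}\le2\sqrt d$, and put $\Psi'_j=W_j\Psi'_{j-1}$.

Fact 2.3 and a union bound over sets of $k$ rows give $\|\Psi_0-\Psi'_0\|^2\le e^{-d}$. We also need a bound in the planted norm. The discarded function lies between zero and the initial Gaussian. Its overlap with its translate by $wz\theta^T$ is therefore at most
$$\min\big(e^{-d},e^{-w^2|z|_1/2}\big)\le e^{-d/2}e^{-w^2|z|_1/4}.$$
Summing (11), we get
$$\|\Psi_0-\Psi_0'\|_\theta^2\le e^{-d/2}\big(1+e^{-w^2/4}\big)^n\le e^{-d/3}.\tag{13}$$

**Truncating the later states.** Every $P$ in the support of $\Psi_j'$ is a matrix with $\|\cdot\|_{(k)}\le2\sqrt d$ plus a matrix of nuclear norm at most $k\sqrt d$. Removing the top $k$ singular components of the latter leaves operator norm at most $\sqrt d$. Hence $P=E+M$ with $\|E\|_{(k)}\le3\sqrt d$ and $\operatorname{rank}M\le k$.

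This decomposition does not depend on $\theta$. By concentration on the sphere, $P\notin\mathcal G_\theta^3$ with probability at most $e^{-cd}$. Let $\Phi_j$ be the restriction of $\Psi_j'$ to $\mathcal G_\theta^3$. Then $\Phi_0=\Psi_0'$ and
$$\mathbb E_\theta\|\Psi'_j-\Phi_j\|^2\le e^{-cd}.$$

The difference $\Phi_j-W_j\Phi_{j-1}$ is supported on $\mathcal G_\theta^4$. By (12),
$$\|\Phi_j-W_j\Phi_{j-1}\|_\theta\le2^{K/2}\big(\|\Psi_j'-\Phi_j\|+\|\Psi_{j-1}'-\Phi_{j-1}\|\big).$$
Sum over $j$ and add the initial error from (13). For the final states $\Psi$ and $\Phi$, with a smaller $c$, we obtain
$$\mathbb E_\theta\|\Psi-\Phi\|_\theta\le e^{-cd},\qquad\mathbb E_\theta\|\Psi-\Phi\|\le e^{-cd}.\tag{14}$$

**Reducing to low degree.** Let $L_\theta^{\le K}$ be the sum of the coefficients of $t^0,\dots,t^K$ in $L_\theta^t$. Pointwise,
$$|L_\theta^{\le K}|\le\sum_{j\le K}\binom nj=e^{O(K\ln w)}.$$
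Apply (12) to $\mathsf{Acc}\,\Phi$. By Cauchy's estimate, the coefficient of $t^j$ in $\langle\Phi,\mathsf{Acc}\,L_\theta^t\Phi\rangle$ has modulus at most $2^K4^{-j}$. The coefficients with $j>K$ thus contribute at most $2^{-K}$ at $t=1$. Consequently
$$\begin{aligned}\mathbb E_\theta\langle\Psi,\mathsf{Acc}\,L_\theta^1\Psi\rangle&=\mathbb E_\theta\langle\Phi,\mathsf{Acc}\,L_\theta^1\Phi\rangle+o(1)\\&=\mathbb E_\theta\langle\Phi,\mathsf{Acc}\,L_\theta^{\le K}\Phi\rangle+o(1)\\&=\langle\Psi,\mathsf{Acc}\,(\mathbb E_\theta L_\theta^{\le K})\Psi\rangle+o(1).\end{aligned}$$
The first line uses (14) and $\|\Phi\|_\theta\le2^{K/2}$. The last uses (14) and the pointwise bound.

The left side is the planted acceptance probability. Since $\Psi(G)$ is a unit vector for each $G$, it differs from the null acceptance probability by at most $\|\mathbb E_\theta L_\theta^{\le K}-1\|+o(1)$.

**The low-degree part.** Let $\rho$ be the inner product of two independent uniform unit vectors in $\mathbb R^d$. Independence of the rows gives
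$$\|\mathbb E_\theta L_\theta^{\le K}-1\|^2=\sum_{j=1}^K\binom nj\mathbb E\,\kappa(\rho)^j,\qquad\kappa(\rho)=\tfrac14e^{-w^2}\big(\cosh(w^2\rho)-1\big).$$
Here $\kappa(\rho)=\mathbb Eh(s)h(s')$ for $\rho$-correlated standard Gaussians.

Always $0\le\kappa\le1$, and $\kappa(\rho)\le e^{-w^2/2}\rho^2$ for $|\rho|\le1/2$. Also $\mathbb E\rho^{2j}\le(2j/d)^j$ and $\Pr(|\rho|>1/2)\le2e^{-d/8}$. Using $\binom nj\le(en/j)^j$, the sum is at most
$$\sum_{j\ge1}\big(2e\,w^5e^{-w^2/2}\big)^j+2e^{O(K\ln w)-d/8}\le10^{-4}.$$
The two acceptance probabilities differ by at most $0.01+o(1)$, so the protocol fails. ∎

### C.3 Hiding a Boolean column

**Lemma C.1.** *For every $\eta>0$, there are $\sigma>0$ and symmetric laws $\nu_0,\nu_1$, with all moments finite, whose characteristic functions agree on $[-10\sigma,10\sigma]$. They have the form*
$$\nu_0=(1-\kappa)\mathcal N(0,1)+\kappa\nu_0',\qquad\nu_1=(1-\kappa)\operatorname{Unif}\{\pm1\}+\kappa\nu_1',$$
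*where $\nu_0',\nu_1'$ are probability laws with $\kappa\int(1+s^2)\,d\nu'_b\le\eta$.*

*Proof.* The signed measure $\rho=\operatorname{Unif}\{\pm1\}-\mathcal N(0,1)$ has vanishing moments of orders $0$ to $3$. Take a real even Schwartz function $k$ whose Fourier transform is $1$ on $[-10,10]$. Put $k_\sigma(s)=\sigma k(\sigma s)$ and $f=\rho*k_\sigma$. Then $f$ is even and Schwartz, with integral zero. Taylor's formula gives
$$f(s)=\int\!\!\int_0^1\frac{y^4(1-t)^3}6\,k_\sigma^{(4)}(s-ty)\,dt\,d\rho(y).$$
Hence $\int(1+s^2)|f(s)|\,ds=O(\sigma^2)$ as $\sigma\to0$.

Let $f_\pm$ be the positive and negative parts of $f$. Normalize $\mathcal N(0,1)+f_+\,ds$ and $\operatorname{Unif}\{\pm1\}+f_-\,ds$ to obtain $\nu_0$ and $\nu_1$. The normalizing constants agree. So $\nu_1-\nu_0$ is a multiple of $\rho-f\,ds$, whose Fourier transform vanishes on $[-10\sigma,10\sigma]$. A small enough $\sigma$ gives the stated bound. ∎

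In the next lemma, $s$ is the coordinate on $\mathbb R^n$. Commutators are understood as forms on functions with all moments finite, and constants may depend on $\sigma$.

**Lemma C.2.** *There is a contraction $\Gamma:L^2(\nu_0^n)\to L^2(\nu_1^n)$ with $\Gamma1=1$ such that, for all sign vectors $x,y$,*
$$\|[x^Ts,\Gamma]\|\le C,\qquad\|[x^Ts,[y^Ts,\Gamma]]\|\le C\sqrt n.$$

*Proof.* Let $U_\omega$ denote multiplication by $e^{i\omega^Ts}$ in either space. Let $\mathcal E_r\subseteq L^2(\nu_0^n)$ be the closed span of the functions $e^{i\omega^Ts}$ with $|\omega|_\infty\le r$. Let $\Pi_r$ project onto $\mathcal E_r$.

By Lemma C.1, sending each exponential to itself defines an isometry $V:\mathcal E_{5\sigma}\to L^2(\nu_1^n)$. Put
$$X=\frac1\sigma\int_{2\sigma}^{3\sigma}\Pi_r\,dr,\qquad\Gamma_\omega=U_\omega VXU_\omega^\dagger.$$

Suppose $|\omega|_\infty=e\le\sigma$. Since $U_{\pm\omega}\mathcal E_r\subseteq\mathcal E_{r+e}$, we have
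$$\Pi_{r-e}\preceq U_\omega\Pi_rU_\omega^\dagger\preceq\Pi_{r+e}.$$
Integrating gives $\|U_\omega XU_\omega^\dagger-X\|\le e/\sigma$. Moreover, $U_\omega V=VU_\omega$ on $\mathcal E_{3\sigma}$. Hence $\|\Gamma_\omega-\Gamma_0\|\le e/\sigma$ and $\Gamma_\omega1=1$. By the group law, $\omega\mapsto\Gamma_\omega$ is $\sigma^{-1}$-Lipschitz in the $\ell_\infty$ norm on all of $\mathbb R^n$.

Let $\chi$ be the product of $n$ copies of a smooth density on $[-\sigma,\sigma]$ with finite Fisher information, such as the square of a bump function. Define $\Gamma=\int\chi(\omega)\Gamma_\omega\,d\omega$. This is a contraction with $\Gamma1=1$, and
$$U_\omega\Gamma U_\omega^\dagger=\int\chi(\omega'-\omega)\Gamma_{\omega'}\,d\omega'$$
is smooth in operator norm.

Up to phases, the two commutators are the derivatives $\partial_x$ and $\partial_x\partial_y$ of this function at $\omega=0$. The Lipschitz bound makes the first at most $1/\sigma$. For the second, put $\partial_y$ on $\chi$ and use the Lipschitz bound for $\partial_x$. This gives $\sigma^{-1}\int|\partial_y\chi|$. Under $\chi$, the variable $\partial_y\ln\chi$ is a sum of $n$ independent centered variables of bounded variance. Hence $\int|\partial_y\chi|\le C\sqrt n$. ∎

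*Proof of Theorem 5.3.* Fix $\lambda\in\{0,1/5\}$ and a small $\eta>0$. Let $d=\lceil\eta n\rceil$ and
$$J=\frac{GG^T}{n^2}-\frac\lambda nI,\qquad G\in\mathbb R^{n\times d}.$$
Under the null distribution, the entries of $G$ are i.i.d. from $\nu_0$. In the $a$-th planted distribution, the entries of column $g_a$ are instead drawn from $\nu_1$. For $\lambda=0$, the matrix $J$ is positive semidefinite.

**The planted norm.** Take $x=y=\operatorname{sign}(g_a)$. With probability $1-o(1)$,
$$\|J\|_{\infty\to1}\ge(|g_a|_1/n)^2-\lambda\ge1-\lambda-O(\eta).$$

**The null norm.** Couple $G$ to a standard Gaussian matrix so that their difference has i.i.d. centered entries of variance at most $\eta$. By Fact 2.3(3), the operator norm of the difference has mean $O(\sqrt{\eta n})$. Its variance is $o(n)$, because the Efron–Stein inequality bounds it by a constant times the expected largest squared entry. So replacing $G$ by the Gaussian matrix changes $\|J\|_{\infty\to1}$ by $O(\sqrt\eta)$, with probability $1-o(1)$.

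For Gaussian $G$, we follow the calculation of Davie and Reeds. Given sign vectors $x,y$, let $z=(x+y)/2$, and suppose it has $qn$ nonzero entries. Then
$$x^TJy\le|G^Tz|^2/n^2+\lambda(1-2q).$$
For every unit vector $\theta$ and every $r\ge0$,
$$z^TG\theta\le rqn+\sum_i\big(|(G\theta)_i|-r\big)_+.$$
Let $\varphi$ and $Q$ be the standard Gaussian density and upper tail. The infimum of $rq+\mathbb E(|s|-r)_+$ over $r$ equals $2\varphi(r_q)$, where $q=2Q(r_q)$. A fixed finite set of values of $r$ attains this infimum within $\sqrt\eta$, uniformly in $q$. Applying Fact 2.3(2) to those values gives, with probability $1-o(1)$,
$$\|J\|_{\infty\to1}\le F(\lambda)+O(\sqrt\eta),\qquad F(\lambda)=\sup_{r\ge0}\big[4\varphi(r)^2+\lambda(1-4Q(r))\big].$$

Clearly $F(0)=2/\pi$. The derivative of the bracket is $4\varphi(r)(\lambda-2r\varphi(r))$. For $\lambda=1/5$, its only local maximum is at $r=0.2592\ldots$, with value $0.47706\ldots$, and its limit at infinity is $1/5$. Thus
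$$\frac1{F(0)}=\frac\pi2,\qquad\frac{4/5}{F(1/5)}>1.676.$$
For small $\eta$, the instances are separated by the required ratio.

**The adversary argument.** Let $\Psi_0(t)$ and $\Psi_a(t)$ be the states at query time $t$, in the null and the $a$-th planted $L^2$ spaces. Apply $\Gamma$ from Lemma C.2 to column $a$, and define
$$W_a(t)=\langle\Psi_a(t),\Gamma\Psi_0(t)\rangle.$$
Initially $W_a=1$, and the protocol's own unitaries leave $W_a$ unchanged.

The final acceptance probabilities satisfy $p_0\ge2/3-o(1)$ and $p_a\le1/3+o(1)$. Since $\Gamma$ is a contraction commuting with $\mathsf{Acc}$,
$$|W_a(T)|\le\sqrt{p_0p_a}+\sqrt{(1-p_0)(1-p_a)}\le0.95.$$

On a basis state $(x,y)$, the Hamiltonian equals
$$\sum_a\alpha_a\beta_a-\lambda x^Ty/n,\qquad\alpha_a=x^Tg_a/n,\qquad\beta_a=y^Tg_a/n.$$
Only the term $\alpha_a\beta_a$ fails to commute with $\Gamma$, and
$$[\alpha_a\beta_a,\Gamma]=[\alpha_a,\Gamma]\beta_a+[\beta_a,\Gamma]\alpha_a+[\alpha_a,[\beta_a,\Gamma]].$$
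These operators are block diagonal in $x$, $y$ and the control. Lemma C.2 therefore gives
$$|W_a'(t)|\le\frac Cn\big(\|\alpha_a\Psi_0(t)\|+\|\beta_a\Psi_0(t)\|\big)+Cn^{-3/2}.$$

Pointwise, $\sum_a\alpha_a^2\le\|G\|^2/n$, and likewise for $\beta_a$. By Fact 2.3(3), both $\sum_a\|\alpha_a\Psi_0(t)\|^2$ and $\sum_a\|\beta_a\Psi_0(t)\|^2$ are $O(1)$. Average over $a$, apply Cauchy–Schwarz, and integrate over time. We obtain
$$0.05\le CT\Big(\frac1{n\sqrt d}+n^{-3/2}\Big).$$
Since $d=\Theta(n)$, this proves $T=\Omega(n^{3/2})$. ∎
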